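# Raising the Stake: A Short Optimality Proof for the Upper-Tail Holdback Rule in Local Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A scarce unit is sought by intended users, who share one value and have independent, identically distributed limits on what they can commit, and by an entrant who can match any commitment. Odahara (2026) studies rules that allocate only to a strict leader, retain at most the posted commitment, and treat each account according to its own commitment and its strongest rival. The main theorem there identifies a rule in this class that maximizes intended-user surplus while making full commitment and non-entry an equilibrium. We give a short, self-contained proof of the whole theorem. The original proof obtains optimality from duality and then checks incentives by differentiating a piecewise formula for utility. We obtain both from one inequality, which compares the candidate rule at a given commitment with any treatment that deters entry at the same or a lower commitment. The capacity distribution need only be continuous and strictly increasing.

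## 1 Introduction

A participant who posts a larger deposit has more to lose, yet a well-designed rule can leave her better off for it. The operator can always treat a large deposit as if it were a small one. It can also use the extra amount to move penalties into states that an unwanted participant is especially likely to face. We use this observation to simplify the proof of the main theorem of Odahara (2026).

In that paper, an operator assigns one unit and cannot tell intended users from a scalable entrant. An intended user competes with the other intended users, whereas the entrant would compete with all of them. A high rival commitment is therefore evidence that an account belongs to the entrant. The optimal rule retains an account's commitment when its strongest rival passes one cutoff. Beyond a second cutoff it withholds the unit, even from the leader. Under this rule each intended user strictly prefers to commit her whole capacity, and the entrant gains nothing by entering.

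The original proof has two parts (Odahara, 2026, Section S.3). The first solves a relaxed problem at each commitment by weak duality. The second shows that the resulting utility is positive and strictly increasing. It derives a formula with two branches, differentiates each branch, and signs an auxiliary function. It then matches the branches, establishes absolute continuity, takes limits at zero, and checks positivity on each branch.

The second part can be removed entirely. Any treatment available at a commitment $b$ remains available at a commitment $a>b$. The candidate's own treatment of $b$ is thus one of the competitors in the optimization at $a$. It loses strictly, because the optimum at $a$ retains the full amount $a$ in the upper tail and this competitor retains at most $b$. Keeping track of the difference $a-b$ turns the optimality argument into a proof of strict incentives.

**Contributions.** The main contribution is a proof of Odahara's Theorem 2 in which optimality, strict incentive compatibility, and individual rationality are instances of a single inequality. The proof never computes the intended user's utility and does not distinguish commitments at which holdback occurs from those at which it does not. It has two by-products. First, capacities need not have a density. Second, Odahara's bound for jointly chosen rules and policies becomes strict. Within the same rule class and subject to non-entry, a common, independently randomized policy that shades with positive probability yields strictly less than the optimal surplus.

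**Scope and interpretation.** The model, the rule, and the theorem are Odahara's, and their restrictions carry over. Players are risk neutral, intended users share one value, and the objective counts only their surplus. Optimality is relative to the local rules of Section 2. Non-entry is a weak best response, and we make no claim that the equilibrium is unique.

**Relation to prior work.** The only earlier proof we know is that of Odahara (2026). We keep its multiplier and its pointwise sign comparison. That comparison is the classical sufficiency argument of Neyman and Pearson (1933); see also Dantzig and Wald (1951) and, for general constrained maximization, Everett (1963). Bates et al. (2022) apply the Neyman–Pearson lemma to a related contracting problem, in which a good agent's payoff is maximized while a bad agent cannot profit.

Nested sets of feasible messages go back to Green and Laffont (1986). Testing the optimizer for one parameter against the problem for another is the usual first step of an envelope argument (Milgrom and Segal, 2002). Our addition is to carry out that comparison inside Odahara's dual bound, where it replaces the separate incentive analysis. Section 4 also uses Odahara's quantile coupling, which we prove again there. No cited result is assumed in any proof.

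## 2 Model and Local Rules

There is one indivisible unit. Each of $K\ge2$ intended users values it at $v_C>1$ and privately knows her capacity $\kappa_i$. Capacities are independent draws from a continuous, strictly increasing CDF $F$ on $[0,1]$ with $F(0)=0$ and $F(1)=1$. Odahara also assumes that $F$ has an almost everywhere positive density, which we do not need. An entrant values the unit at $v_D\in(0,v_C)$.

**Local rules.** An account with commitment $a$, whose highest rival commitment is $m$, receives the unit with probability $x(a,m)$ and forfeits $r(a,m)$. A pair $(x,r)$ of measurable functions is a *pointwise-feasible local rule* if

$$
0\le x(a,m)\le \mathbf 1\{m<a\},\qquad 0\le r(a,m)\le a
\qquad\text{for all }a,m\in[0,1].
$$

**Game and designated profile.** Players move simultaneously. User $i$ picks a commitment in $[0,\kappa_i]$. The entrant picks a commitment in $[0,1]$ or stays out and earns zero. A participant with value $v$ earns $vx-r$. In the *designated profile*, every user commits her capacity and the entrant stays out. Equilibrium requires a best response at every type.

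Against this profile, the highest rival commitment has CDF $F^{K-1}$ for a user and $F^K$ for the entrant. Their expected payoffs from committing $a$ are

$$
\begin{aligned}
U_C(a)&=\int_0^1[v_Cx(a,m)-r(a,m)]\,dF(m)^{K-1},\\
U_D(a)&=\int_0^1[v_Dx(a,m)-r(a,m)]\,dF(m)^{K}.
\end{aligned}
\tag{1}
$$

Feasibility forces $U_C(0)=U_D(0)=0$.

Since $F(\kappa_i)$ is uniform, we have $dF^n=nF^{n-1}dF$ for $n\ge 1$, and the set $\{m:F(m)<t\}$ has $dF^n$-measure $t^n$ for $t\in[0,1]$. In particular,

$$
F\,dF^{K-1}=\frac{K-1}{K}\,dF^K. \tag{2}
$$

## 3 The Optimal Rule: One Comparison Used Twice

The design problem is to choose a pointwise-feasible local rule to solve

$$
\begin{aligned}
\sup\quad &K\int_0^1U_C(a)\,dF(a)\\
\text{subject to}\quad &U_D\le0,\quad U_C\ge0,\quad U_C\text{ nondecreasing on }[0,1].
\end{aligned}
\tag{P}
$$

The three constraints express non-entry, interim individual rationality, and the users' willingness to commit fully.

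**The candidate rule.** Let $B_K=v_C^K/v_D^{K-1}$. For $a>0$, define $q_R(a)>0$ by

$$
q_R(a)^K=\max\left\{1-\frac{v_D}{a}F(a)^K,\ \frac{a}{a+B_K}\right\}. \tag{3}
$$

Both entries are less than one and the second is positive, so $0<q_R(a)<1$. Odahara's rule vanishes at $a=0$ and is otherwise given by

$$
\begin{aligned}
x^*(a,m)&=\mathbf 1\left\{F(m)<\min\left(F(a),\tfrac{v_C}{v_D}\,q_R(a)\right)\right\},\\
r^*(a,m)&=a\,\mathbf 1\{F(m)\ge q_R(a)\}.
\end{aligned}
\tag{4}
$$

The original also truncates $(v_C/v_D)q_R(a)$ at one, which changes nothing because $F(a)\le1$. The rule is measurable and pointwise feasible. Write $U_C^*$ and $U_D^*$ for its payoffs.

**Theorem 1** (Optimal upper-tail holdback; Odahara, 2026, Theorem 2). *In the model of Section 2, rule (4) has the following properties.*

1. *For each $a\in[0,1]$, it maximizes $U_C(a)$ among pointwise-feasible local rules with $U_D(a)\le0$.*
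2. *It solves (P).*
3. *It makes the designated profile a pure-strategy Bayesian Nash equilibrium. Full commitment is the unique best response of every intended-user type. For the entrant, staying out is a best response, and so is every commitment.*

*Proof.* Fix $a>0$ and put $q=q_R(a)$.

*Step 1: The entrant breaks even.* By (1) and (4),

$$
U_D^*(a)=\min\{v_DF(a)^K,\ B_Kq^K\}-a(1-q^K).
$$

Rearranged, definition (3) says that $v_DF(a)^K\ge a(1-q^K)$ and $B_Kq^K\ge a(1-q^K)$, with equality in at least one. Hence $U_D^*(a)=0$.

*Step 2: The comparison.* Let $0\le b\le a$. Let $\tilde x(m)$ and $\tilde r(m)$ be measurable functions, with payoffs $\tilde U_C$ and $\tilde U_D$ defined as in (1), and suppose that

$$
0\le\tilde x(m)\le\mathbf 1\{m<a\},\qquad 0\le\tilde r(m)\le b,\qquad \tilde U_D\le0. \tag{5}
$$

With $[z]_+=\max\{z,0\}$, we claim that

$$
U_C^*(a)-\tilde U_C\ \ge\ (a-b)\,\eta(a),
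\qquad\text{where}\quad
\eta(a)=\frac1q\int_0^1[F-q]_+\,dF^{K-1}. \tag{6}
$$

Note that $\eta(a)>0$ because $q<1$.

Abbreviate $F(m)$, $x^*(a,m)$, and $r^*(a,m)$ by $F$, $x^*$, and $r^*$. At every $m$,

$$
(v_Cq-v_DF)(x^*-\tilde x)\ge0,
\qquad
(F-q)(r^*-\tilde r)\ge(a-b)[F-q]_+ .
$$

For the first inequality, both allocations vanish if $m\ge a$. If $m<a$, then $F<F(a)$, so $x^*$ is one where $v_Cq-v_DF>0$ and zero elsewhere. For the second, $r^*-\tilde r\ge a-b$ where $F\ge q$, and $r^*-\tilde r\le0$ where $F<q$.

Add the two inequalities and integrate against $dF^{K-1}$. By (2),

$$
q\,\bigl[U_C^*(a)-\tilde U_C\bigr]-\frac{K-1}{K}\bigl[U_D^*(a)-\tilde U_D\bigr]\ \ge\ (a-b)\,q\,\eta(a).
$$

The second bracket is nonnegative by Step 1 and (5). This proves (6).

*Step 3: Two applications.* First take $b=a$ and $(\tilde x,\tilde r)=(x(a,\cdot),r(a,\cdot))$ for any pointwise-feasible rule with $U_D(a)\le0$. Then (6) gives $U_C^*(a)\ge U_C(a)$. This proves part 1, since all payoffs vanish at commitment zero.

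Next take $b<a$ and $(\tilde x,\tilde r)=(x^*(b,\cdot),r^*(b,\cdot))$. Condition (5) holds because $\mathbf 1\{m<b\}\le\mathbf 1\{m<a\}$ and $U_D^*(b)=0$. Then (6) gives

$$
U_C^*(a)-U_C^*(b)\ \ge\ (a-b)\,\eta(a)>0. \tag{7}
$$

Thus $U_C^*$ increases strictly from $U_C^*(0)=0$, and the candidate satisfies every constraint of (P). Integrating part 1 against $K\,dF$ proves part 2.

Finally, a user of type $\kappa$ maximizes $U_C^*$ over $[0,\kappa]$, so her only best response is $\kappa$. The entrant earns zero from every commitment and from staying out. This proves part 3. $\square$

**Why a larger commitment helps.** The number $\eta(a)$ is the shadow value of the cap on retention. Substituting $t=F(m)$ gives

$$
\eta(a)=\frac{K-1}{q}\int_q^1(t-q)\,t^{K-2}\,dt=\frac{q^K+K-1-Kq}{Kq}.
$$

This is the auxiliary function $H_K(q)$ that appears in the derivative on both branches of the original proof (Odahara, 2026, Section S.3.2). Here it arises as the integral of a positive part, so neither its formula nor a separate check of its sign is needed.

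## 4 A Strict Joint-Design Bound

Theorem 1 evaluates rules when users commit fully. Odahara (2026, Lemma 6 and Corollary 7) shows that the designer cannot do better by also choosing a common policy for the users. Inequality (6) shows that shading does strictly worse. The proof of Theorem 1 does not depend on this section.

A *common, independently randomized policy* is a probability kernel that draws a commitment $A\in[0,\kappa]$ for a user of type $\kappa$. All users apply it independently, and it need not be an equilibrium. Let $G$ be the unconditional CDF of $A$, and define

$$
\phi(a)=\min\{t\in[0,1]:G(t)\ge F(a)\}.
$$

Let $S^*=K\int_0^1U_C^*\,dF$ be the value of (P).

**Corollary 2** (Strict joint-design bound). *In the model of Section 2, take a pointwise-feasible local rule and a common, independently randomized policy against which staying out is a best response for the entrant. The users' total expected surplus $S$, with the entrant out, satisfies*

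$$
S\ \le\ S^*-K\int_{(0,1]}\bigl(a-\phi(a)\bigr)\,\eta(a)\,dF(a)\ \le\ S^*.
$$

*If $A<\kappa$ with positive probability, then $S<S^*$.*

*Proof.* Since $A\le\kappa$, we have $G\ge F$ and hence $\phi(a)\le a$. For $t\in[0,1]$, the inequality $\phi(\kappa)\le t$ is equivalent to $F(\kappa)\le G(t)$, so $\phi(\kappa)$ has CDF $G$. The users' commitments therefore have the joint law of $\phi(\kappa_1),\dots,\phi(\kappa_K)$. The map $\phi$ is nondecreasing, so it commutes with finite maxima.

Fix $a>0$ and set

$$
b=\phi(a),\qquad \tilde x(m)=x(\phi(a),\phi(m)),\qquad \tilde r(m)=r(\phi(a),\phi(m)).
$$

By the preceding paragraph, $\tilde U_C$ and $\tilde U_D$ are the payoffs of a user and of the entrant from committing $\phi(a)$ against the policy. In particular, $\tilde U_D\le0$. Also $0\le\tilde r\le b$ and $0\le\tilde x(m)\le\mathbf 1\{\phi(m)<\phi(a)\}\le\mathbf 1\{m<a\}$. Thus (5) holds, and integrating (6) against $K\,dF(a)$ gives the bound.

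If $A<\kappa$ with positive probability, then $\int(a-\phi(a))\,dF(a)=\mathbb E[\kappa-A]>0$. Since $\eta>0$ on $(0,1]$, it follows that $S<S^*$. $\square$

## 5 Conclusion

Within the local rule class, the optimality of Odahara's rule and its incentive properties have the same source. At each commitment, the rule gives the user the best treatment that leaves the entrant no profit. A higher commitment keeps every earlier treatment available and relaxes a retention cap that always binds, so it is strictly better for the user. One inequality records both facts and proves the theorem without any analysis of the optimal utility formula.

## References

Stephen Bates, Michael I. Jordan, Michael Sklar, and Jake A. Soloff. Principal-agent hypothesis testing. arXiv:2205.06812, 2022.

George B. Dantzig and Abraham Wald. On the fundamental lemma of Neyman and Pearson. *Annals of Mathematical Statistics*, 22(1):87–93, 1951.

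Hugh Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

Jerry R. Green and Jean-Jacques Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies*, 53(3):447–456, 1986.

Paul Milgrom and Ilya Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

Jerzy Neyman and Egon S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society of London, Series A*, 231:289–337, 1933.

Hiroaki Odahara. Reversing reserve logic: Optimal holdback in local allocation under scalable entry. arXiv:2607.27817, 2026.
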